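\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.86in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\setlist{leftmargin=*,itemsep=0.15em,topsep=0.25em}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\NIG}{\operatorname{NIG}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\uepi}{u_{\mathrm{epi}}}
\newcommand{\uvar}{u_{\mathrm{var}}}
\newcommand{\Lrec}{\mathcal{L}_{\mathrm{rec}}}
\newcommand{\Zhi}{Z^{\mathrm{hi}}}
\newcommand{\Zlo}{Z^{\mathrm{lo}}}
\newcommand{\tK}{t_0^{\otimes K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
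\newtheorem{remark}{Remark}

\title{\textbf{Uncertainty Inversion in the Wide Evidential\\ Variational Autoencoder}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The evidential variational autoencoder (ELVAE) assigns a normal--inverse-gamma (NIG) law to each of \(K\) latent coordinates and reports the variance of the latent location as epistemic uncertainty. Its KL term is known to determine one of the four NIG parameters from the other three. We study what minimizing the whole objective does to those three, for an arbitrary data law, a bounded reconstruction loss, and unrestricted encoder and decoder.

When the bottleneck is wide, the reported uncertainty is inverted. Let \(R\) be the total KL of a near-optimal model. For \(K\gg R\gg1\), under explicit growth conditions, the encoder must be a sparse code with about \(R/\log(K/R)\) active coordinates per input. Their epistemic uncertainty diverges, they carry asymptotically all of the information, and the coordinates reported as more certain carry a vanishing fraction of it. The shape of an active posterior solves a three-variable minimization in which the data do not appear. For generic priors, the ratio \(\uepi/\uvar\) therefore concentrates on at most two constants. We also find the exact leading-order cost of the hierarchy, show that a Gaussian VAE avoids it, and show that near-optimal models can rank inputs in any prescribed order by mean inverse evidence. When \(R\) is proportional to \(K\), the histogram of the NIG states of a typical input asymptotically solves a data-independent channel-capacity problem. The proofs are given in the appendices.
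\end{abstract}

\section{Introduction}

A variational autoencoder (VAE) balances reconstruction against a KL divergence from a latent prior \citep{kingma2014}. ELVAE \citep{wang2026elvae} places the NIG hierarchy of deep evidential regression \citep{amini2020} at this bottleneck. Each coordinate then reports an epistemic uncertainty \(\uepi\), meant to indicate how poorly its location is determined, and a conditional variability \(\uvar\). Coordinate averages of \(\uepi\) and of \(\uepi/\uvar\) are used to rank inputs for generation.

Wang \citep{wang2026theory} showed that reconstruction sees only three of the four NIG parameters, and that the KL term selects the fourth in closed form. The ratio \(\uepi/\uvar\) is thus a known function of three encoder outputs. That analysis holds these outputs fixed, so it leaves a question open. What do the uncertainties measure once the encoder and decoder have been optimized? In a wide bottleneck, we find that large \(\uepi\) marks the coordinates in which the input is stored.

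The reason is that the encoder pays for a law on \((\mu,\sigma^2)\), while the decoder receives only a draw \(z\). Part of the payment is therefore wasted. For a state of bounded uncertainty the waste is at least a fixed fraction of the payment. By inflating the scale, however, the encoder can send arbitrarily many nats at bounded waste. Given enough coordinates, it must use a few very broad posteriors and leave the others close to the prior.

The main results are the following: (1) in every ELVAE, the information in the low-uncertainty coordinates is at most a constant times the wasted KL, and so is the information lost by discarding them; (2) in near-optimal wide models the wasted fraction vanishes, which forces the inversion; (3) the waste, the number of active coordinates, and their scale and shape obey sharp asymptotic laws that involve the data only through the KL; (4) a Gaussian VAE of the same width attains a lower objective, and the input-level scores of a near-optimal ELVAE can realize any ranking; and (5) at proportional width, the state histogram of a typical input is asymptotically capacity-achieving for one fixed scalar channel.

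Earlier analyses of evidential losses \citep{bengs2022,meinert2023,jurgens2024,shen2024,carlotti2026} show that the reported uncertainty can reflect the regularizer more than the data. They concern supervised prediction, where the evidential variable is an observed target. Here it is a code chosen jointly with a decoder, so the problem is one of rate and distortion \citep{hoffman2016,alemi2018}. In Gaussian VAEs with small decoder noise, the informative coordinates have small posterior variance \citep{dai2019}. Student--\(t\) marginals have been used deliberately to encourage sparse bottleneck codes \citep{chalk2016}.

The mechanism found here is an instance of Verd\'u's capacity per unit cost and flash signaling \citep{verdu1990,verdu2002}. Result (5) is an analogue of the theorem of Shamai and Verd\'u on good codes \citep{shamai1997}. Our proofs use the Poisson functional representation \citep{li2018,li2021}, threshold decoding \citep{shannon1957}, the block layout of sparse superposition codes \citep{joseph2012}, and reverse hypercontractivity \citep{mossel2013,liu2018}. The contribution is the analysis of the NIG cost and the resulting description of all near-optimal models.

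\section{NIG Latent Bottleneck as a Channel with Cost}
\label{sec:model}

A \emph{state} is a quadruple \(\theta=(\gamma,\nu,\alpha,\beta)\) with \(\nu,\beta>0\) and, as in \citep{wang2026elvae}, \(\alpha>1\). It defines the hierarchy
\[
\sigma^2\sim\operatorname{InvGamma}(\alpha,\beta),\qquad
\mu\mid\sigma^2\sim\Normal(\gamma,\sigma^2/\nu),\qquad
z\mid\mu,\sigma^2\sim\Normal(\mu,\sigma^2),
\]
whose law we denote by \(q_\theta\). The reported quantities are
\[
\uepi=\frac{\beta}{\nu(\alpha-1)},\qquad
\uvar=\frac{\beta}{\alpha-1},\qquad
\frac{\uepi}{\uvar}=\frac1\nu .
\]
The marginal density \(t_\theta\) of \(z\) is Student--\(t\) with \(2\alpha\) degrees of freedom, location \(\gamma\), and squared scale \(s^2=c/\alpha\), where \(c=\beta(1+1/\nu)\).

Fix a prior state \(\theta_0=(\gamma_0,\nu_0,\alpha_0,\beta_0)\), with marginal \(t_0\), epistemic uncertainty \(u_0\), and \(c_0=\beta_0(1+1/\nu_0)\). After a translation, \(\gamma_0=0\). Constants \(C\) depend only on the prior and on any displayed subscripts, and may change between lines. Logarithms are natural. Define
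\begin{equation}
r(\theta)=\KL[\NIG(\theta)\|\NIG(\theta_0)],\qquad
r_z(\theta)=\KL(t_\theta\|t_0),\qquad
\Delta=r-r_z .
\end{equation}
We call \(\Delta\) the \emph{hidden cost}. By the chain rule,
\begin{equation}
\Delta(\theta)=\E_{z\sim t_\theta}
\KL\bigl[q_\theta(\mu,\sigma^2\mid z)\,\|\,q_{\theta_0}(\mu,\sigma^2\mid z)\bigr]\ge0 .
\label{eq:chain}
\end{equation}

Let the input \(Y\) have any law on \(\R^d\). A \emph{model} of width \(K\) consists of a measurable encoder \(y\mapsto(\theta_1(y),\dots,\theta_K(y))\) and a measurable decoder \(g\) on \(\R^K\). Given \(Y=y\), the latent coordinates \(Z_k\sim t_{\theta_k(y)}\) are independent. The reconstruction loss \(\ell\) is divided by the KL weight and takes values in \([0,L]\), where \(L\ge3\). The objective is
\begin{equation}
\mathcal J=\Lrec+R,\qquad
\Lrec=\E\,\ell(Y,g(Z)),\qquad
R=\E R(Y),\qquad
R(y)=\sum_{k=1}^K r(\theta_k(y)).
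\end{equation}
A model is \emph{\(\varepsilon\)-optimal} if \(\mathcal J\) is within \(\varepsilon\) of its infimum over models of the same width. We consider models with \(0<R<\infty\). With \(I=I(Y;Z)\), the usual decomposition of an average KL divergence \citep{hoffman2016} gives
\begin{equation}
R-I=W+\KL(P_Z\|\tK),\qquad W=\E\sum_k\Delta(\theta_k(Y)).
\label{eq:waste}
\end{equation}

\begin{remark}[Three outputs or four]
\label{rem:section}
By \citep{wang2026theory}, among the states with given \((\gamma,\alpha,c)\) there is a unique \emph{canonical} one that minimizes \(r\). The prior is canonical. The ratio \(1/\nu_\can\) is an analytic function of \(T=c/[\alpha(\gamma^2+2\beta_0/\nu_0)]\) with positive derivative. Its supremum is \(M_0\), where \(1/M_0\) is the positive root of
\begin{equation}
\nu^2+(2\alpha_0+1-\nu_0)\nu-\nu_0=0 .
\label{eq:M0}
\end{equation}
The canonical three-output family and the four-output family have the same infimum, so all results below apply to both.
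\end{remark}

\section{Inversion of the Reported Uncertainty}
\label{sec:main}

Fix a threshold \(\tau>u_0\). Let \(\Zhi\) be obtained from \(Z\) by keeping the coordinates with \(\uepi(\theta_k(Y))>\tau\) and redrawing the others independently from \(t_0\). Let \(\Zlo\) be obtained by keeping the complementary coordinates instead. Neither vector comes with a record of which coordinates were redrawn.

\begin{theorem}[Bounds for every model]
\label{thm:all}
Every model, optimal or not, satisfies
\begin{equation}
I(Y;\Zlo)\le CW\log(e+\tau),\qquad I(Y;\Zhi)\ge I-C_\tau W,
\label{eq:inversion}
\end{equation}
and
\begin{equation}
R-I\ge\frac{R}{C\log(e+K/R)} .
\label{eq:lower}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:mask}. If \(\ell\) is a negative log likelihood up to a constant, then \eqref{eq:chain} shows that the expected gap between log likelihood and ELBO is at least \(W\). Thus, whatever networks are used, an ELVAE whose variational gap is small relative to \(I\) keeps its information in coordinates that are more uncertain than the prior. The next theorem shows that optimization makes \(W\) small when the bottleneck is wide.

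\begin{theorem}[Near-optimal wide models waste little]
\label{thm:opt}
Let \(R_{\max}=\operatorname{ess\,sup}R(Y)\) and \(H=R_{\max}+\log L\). Every \(\varepsilon\)-optimal model with \(K\ge CH\) satisfies
\begin{equation}
W\le R-I\le\varepsilon+C\left[\frac{R}{\log(K/H)}+\sqrt R+\log(LH)\right].
\end{equation}
In particular, if \(K/H\to\infty\) and \(\varepsilon+\log(LH)=o(R)\), then for every fixed \(\tau>u_0\),
\[
I(Y;\Zlo)=o(R),\qquad I(Y;\Zhi)=(1-o(1))R .
\]
\end{theorem}

The proof is in Appendix~\ref{app:code}. The width is compared with the number of nats that the model uses. It need not exceed the dimension of the data.

With a finer tolerance, the states themselves are determined. Put
\[
m=\gamma/s,\qquad \xi=2c_0/s^2,
\]
and call \((m,\alpha,\nu)\) the \emph{shape} of a state. The variables \((\xi,m,\alpha,\nu)\) are coordinates on the state space. Appendix~\ref{app:scalar} gives \(\Delta\) explicitly in these coordinates and extends it continuously to \(\xi=0\) and \(\alpha=1\). Define the least hidden cost at infinite scale,
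\begin{equation}
\Delta_*=\min_{m\in\R,\ \alpha\ge1,\ \nu>0}\Delta(0,m,\alpha,\nu),
\label{eq:star}
\end{equation}
and let \(\mathcal M\) be the set of minimizers. Then \(\Delta_*>0\), the set \(\mathcal M\) is nonempty and compact, and both depend only on \((\nu_0,\alpha_0)\).

Consider a sequence of \(\varepsilon\)-optimal models with a common prior. The data law, the loss, \(K\), and \(\varepsilon\) may all vary. Write
\[
\Lambda=\log(K/R),\qquad S=R/\Lambda .
\]
We say that the sequence is in the \emph{wide regime} if
\begin{equation}
\Lambda\to\infty,\qquad
\log(R_{\max}/R)=o(\Lambda),\qquad
\varepsilon+\Lambda+\log L=o(S).
\label{eq:wide}
\end{equation}

\begin{theorem}[Structure of near-optimal wide models]
\label{thm:main}
In the wide regime,
\begin{equation}
R-I=(\Delta_*+o(1))\frac{R}{\log(K/R)} .
\label{eq:price}
\end{equation}
Moreover, there are active sets \(A(y)\subset\{1,\dots,K\}\) with the following properties.
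\begin{enumerate}[label=(\alph*)]
\item The code is sparse, and the inactive coordinates are close to the prior:
\[
\E\Bigl||A(Y)|-\frac{R(Y)}{\Lambda}\Bigr|=o(S),\qquad
\E\sum_{k\notin A(Y)}\min\{r(\theta_k(Y)),1\}=o(S).
\]
\item Uniformly over \(y\) and \(k\in A(y)\),
\[
s^2=(K/R)^{1/\alpha_0+o(1)},\qquad
\uepi\ge(K/R)^{1/\alpha_0-o(1)},\qquad
\operatorname{dist}\bigl((m,\alpha,\nu),\mathcal M\bigr)\to0 .
\]
\item For each fixed \(\tau>u_0\), the sets \(A(Y)\) and \(\{k:\uepi(\theta_k(Y))>\tau\}\) differ in \(o(S)\) elements on average, and
\[
I(Y;\Zlo)=o(S),\qquad I(Y;\Zhi)\ge I-o(S).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:wide}. Each active coordinate costs about \(\Lambda\) nats, of which about \(\Delta_*\) never reach the decoder.

\begin{remark}[When the hypotheses hold]
If \(R(y)>L\), resetting all states of \(y\) to the prior lowers the objective. Hence \(R_{\max}\le L\) can always be arranged.

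For an example, let \(Y\) lie in a unit cube of dimension \(n\to\infty\), isometrically embedded in any \(\R^d\), with differential entropy at least \(-O(n)\). Use the loss \(\|y-\hat y\|^2/\lambda\) with outputs in the cube, so that \(L=n/\lambda\). Suppose that \(K/n\to\infty\) and \(K\le n^{O(1)}\). For every sufficiently small fixed \(\lambda\), all \(o(n/\log(K/n))\)-optimal models with \(R_{\max}\le L\) are in the wide regime.

To see this, encode a large multiple of each entry of \(Y\) as a latent location. For any \(\delta>0\) this gives \(\inf\mathcal J\le n(\delta/\lambda+C_\delta)\). If \(\lambda\le\delta/C_\delta\), a near-optimal model therefore has squared error at most \(3\delta n\). The Gaussian maximum-entropy bound gives \(I\ge-O(n)-\frac n2\log(6\pi e\delta)\ge n\) for small \(\delta\). Thus \(n\le R\le n/\lambda\), and \eqref{eq:wide} follows.
\end{remark}

\section{Structural Consequences}
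\label{sec:consequences}

\subsection{A two-level allocation fixed by the prior}

\begin{proposition}[Shape of an active coordinate]
\label{prop:shape}
Fix \(\alpha_0>1\). For all \(\nu_0\) outside a countable set, the points of \(\mathcal M\) share one value \(\nu_*\) of \(\nu\) and one value of \(|m|\). For every \(\nu_0\ge2\alpha_0+1\),
\[
\mathcal M=\{(0,\,1,\,1/M_0)\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:scalar}. For these priors, Theorem~\ref{thm:main} shows that, on average, all but \(o(S)\) of the \(K\) coordinates report a ratio \(\uepi/\uvar\) within any fixed tolerance of \(1/\nu_0\) or of \(1/\nu_*\). The data decide which coordinates are active and how many. They do not affect the two levels.

When \(\nu_0\ge2\alpha_0+1\), the active states approach the boundary of the family in three ways. Their scale diverges, their tail parameter tends to the value at which the variance ceases to exist, and their ratio tends to the ceiling \(M_0\) found in \citep{wang2026theory}.

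\subsection{Comparison with a Gaussian bottleneck}

\begin{corollary}[Cost of the hierarchy]
\label{cor:gauss}
In the wide regime there is a diagonal Gaussian VAE, with standard normal prior and the same data, loss, and width, whose objective is at most \(\mathcal J-(\Delta_*-o(1))S\). Each of its coordinate posteriors either equals the prior or has variance tending to zero.
\end{corollary}

Width alone therefore does not force the inversion. It is forced by the regularization of the full NIG hierarchy.

\subsection{Input-level scores}

The scores used in \citep{wang2026elvae} average over all \(K\) coordinates. At the tolerance that determines the active states, these averages can still order the inputs arbitrarily.

\begin{corollary}[Every ranking is near-optimal]
\label{cor:rank}
Consider a sequence in the wide regime and any measurable functions \(F:\R^d\to[0,1]\). For the same problems there are \(o(S)\)-optimal models, using only canonical states, such that
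\[
\frac1K\sum_k\frac1{\nu_k(y)}=\frac1{\nu_0}+\frac RK F(y)\qquad\text{for all }y .
\]
If \(\alpha_0\ge2\), there are also such models with \(K^{-1}\sum_k\uepi(\theta_k(y))=u_0+(R/K)F(y)\).
\end{corollary}

Here \(R\) and \(S\) refer to the given sequence. Both corollaries are proved in Appendix~\ref{app:wide}.

\subsection{Proportional width}

A form of data independence persists when the KL per coordinate does not vanish. For a probability law \(\pi\) on states, define
\[
p_\pi=\int t_\theta\,d\pi,\qquad
\mathcal I(\pi)=\int\KL(t_\theta\|p_\pi)\,d\pi,\qquad
\mathcal C(\rho)=\sup\Bigl\{\mathcal I(\pi):\int r\,d\pi\le\rho\Bigr\}.
\]
The function \(\mathcal C\) is the capacity--cost function of one NIG coordinate, and it depends only on the prior. Let \(\pi_y=K^{-1}\sum_k\delta_{\theta_k(y)}\) be the state histogram of the input \(y\). By definition, \(\mathcal I(\pi_y)\le\mathcal C(R(y)/K)\).

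\begin{theorem}[State histograms achieve capacity]
\label{thm:prop}
Consider \(o(K)\)-optimal models with \(K\to\infty\) and \(L+R_{\max}=O(K)\). Then
\[
\E\bigl[\mathcal C(R(Y)/K)-\mathcal I(\pi_Y)\bigr]\to0 .
\]
Moreover, there are densities \((p^*_\rho)_{\rho\ge0}\), depending only on the prior, such that
\[
\E\bigl\|p_{\pi_Y}-p^*_{R(Y)/K}\bigr\|_1\to0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:prop}. Every score that treats the coordinates symmetrically is a function of \(\pi_y\). This histogram asymptotically solves a problem in which the input, the data law, and the loss appear only through the number \(R(y)/K\).

\section{Discussion and Conclusion}

The fiber reduction of \citep{wang2026theory} removes one of the four NIG parameters as an independent source of uncertainty information. In a wide bottleneck, optimization largely fixes the other three. A typical coordinate is either close to the prior, or has a prescribed logarithmic scale and a shape close to \(\mathcal M\). Replacing the uncertain coordinates by prior draws erases almost all information about the input. Replacing the other coordinates erases almost none.

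The results have several limits. First, Theorem~\ref{thm:all} holds for any architecture, but the other theorems measure optimality against all measurable encoders and decoders. They do not show that gradient training reaches this optimum. Second, the relative waste decays no faster than \(1/\log(K/R)\), by \eqref{eq:lower}. The experiments of \citep{wang2026elvae} use \(K=8\) or \(16\) and measure sensitivity to perturbation, and the asymptotic results do not contradict them. Third, the masking statements concern mutual information, so using \(\Zhi\) may require a new decoder. Fourth, \(\uepi\) is inverted for every prior, but we solve \eqref{eq:star} explicitly only for \(\nu_0\ge2\alpha_0+1\). Fifth, at proportional width we prove uniqueness of the limiting latent density. Uniqueness of the state histogram remains open.

Within these limits, a large reported uncertainty in a wide evidential VAE identifies a coordinate that the encoder uses to transmit the input.

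\appendix

\section{The Hidden Cost of One Coordinate}
\label{app:scalar}

Put \(a=\alpha_0+\frac12\). Under \(t_\theta\), write \(z=s(m+X)\), where \(X\) is standard Student--\(t\) with \(2\alpha\) degrees of freedom, density \(f_\alpha\), and entropy \(h(\alpha)\). Uniformly in \(\alpha\ge1\) we have \(f_\alpha\le1\) and \(\E|X|\le C\). Hence \(|h(\alpha)|\le C\), and
\begin{equation}
\Psi(\xi,m,\alpha):=\E\log\bigl(\xi+(m+X)^2\bigr)
\quad\text{satisfies}\quad
-C\le\Psi\le\log(1+\xi+m^2)+C .
\label{eq:Psi}
\end{equation}
Dominated convergence in \(\int\log(\xi+v^2)f_\alpha(v-m)\,dv\) shows that \(\Psi\) is continuous for \(\xi\ge0\) and \(\alpha\ge1\).

Since \(t_0(z)=\Gamma(a)\Gamma(\alpha_0)^{-1}(2\pi c_0)^{-1/2}(1+z^2/(2c_0))^{-a}\),
\begin{equation}
\log\frac{t_\theta}{t_0}(z)=\alpha_0\log\frac1\xi+\log f_\alpha(X)
+a\log\bigl(\xi+(m+X)^2\bigr)+\log\frac{\sqrt\pi\,\Gamma(\alpha_0)}{\Gamma(a)} .
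\label{eq:llr}
\end{equation}
The expectation of \eqref{eq:llr} is \(r_z\). The NIG divergence is
\[
r=\alpha_0\log\frac\beta{\beta_0}+\log\frac{\Gamma(\alpha_0)}{\Gamma(\alpha)}
+(\alpha-\alpha_0)\psi(\alpha)-\alpha+\frac{\alpha\beta_0}\beta
+\frac12\Bigl[\log\frac\nu{\nu_0}+\frac{\nu_0}\nu-1+\frac{\nu_0\alpha\gamma^2}\beta\Bigr],
\]
where \(\psi\) is the digamma function. Substituting \(\beta=\alpha s^2\nu/(1+\nu)\) produces a term \(\alpha_0\log(1/\xi)\), which cancels the one in \(r_z\). This leaves
\begin{equation}
\Delta=U(\alpha)+h(\alpha)+V(\nu)
+\frac{\nu_0}2\Bigl(1+\frac1\nu\Bigr)\Bigl(m^2+\frac\xi{1+\nu_0}\Bigr)
-a\Psi(\xi,m,\alpha)+\kappa_0,
\label{eq:Delta}
\end{equation}
where
\begin{align*}
U(\alpha)&=\alpha_0\log\alpha-\log\Gamma(\alpha)+(\alpha-\alpha_0)\psi(\alpha)-\alpha,\\
V(\nu)&=a\log\nu-\alpha_0\log(1+\nu)+\nu_0/(2\nu),\\
\kappa_0&=\alpha_0\log(2+2/\nu_0)+\log\Gamma(a)-\tfrac12\log(\pi e\nu_0).
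\end{align*}
Formula \eqref{eq:Delta} defines a continuous function on \(\Omega=\{\xi\ge0,\ m\in\R,\ \alpha\ge1,\ \nu>0\}\).

\begin{lemma}
\label{lem:scalar}
On \(\Omega\), the function \(\Delta\) vanishes only at \(\theta_0\), and
\begin{equation}
\xi+m^2+\log\alpha+|\log\nu|\le C(1+\Delta).
\label{eq:coercive}
\end{equation}
Every state satisfies
\begin{gather}
|r-\alpha_0\log(1/\xi)|\le C(1+\Delta),\label{eq:scale}\\
\min\{r,1\}\le C\Delta,\qquad r\le C\Delta\log(e+\uepi),\label{eq:eff}\\
\log\E_{t_\theta}\bigl[(t_\theta/t_0)^{1/(2a)}\bigr]\le Cr .\label{eq:renyi}
\end{gather}
\end{lemma}

\begin{proof}
Stirling's formula gives \(U(\alpha)=\frac12\log\alpha+O(1)\) on \([1,\infty)\), and \(V(\nu)\ge\frac12|\log\nu|-C\). With \eqref{eq:Psi}, these prove \eqref{eq:coercive}. Then \eqref{eq:scale} follows from \(r=r_z+\Delta\), \eqref{eq:Psi}, and \eqref{eq:llr}.

Measure the latent variables in units of \(s\), and put \(v=m+X\). By conjugacy, the two conditional laws in \eqref{eq:chain} are
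\[
\NIG\Bigl(\frac{\nu m+v}{\nu+1},\,\nu+1,\,\alpha+\tfrac12,\,
\frac{\nu(2\alpha+(v-m)^2)}{2(\nu+1)}\Bigr),\qquad
\NIG\Bigl(\frac{v}{\nu_0+1},\,\nu_0+1,\,a,\,
\frac{\nu_0(\xi+v^2)}{2(\nu_0+1)}\Bigr).
\]
By Fatou's lemma, their expected divergence is at most \(\Delta\) also on the boundary of \(\Omega\). Comparing the second, third, first, and fourth parameters in turn shows that the laws agree only if \(\nu=\nu_0\), \(\alpha=\alpha_0\), \(m=0\), and \(\xi=2\alpha_0\). This point is \(\theta_0\). The sublevel sets of \(\Delta\) are compact by \eqref{eq:coercive}, so \(\Delta\) is bounded away from zero outside each neighborhood of \(\theta_0\).

For \(\theta\) near \(\theta_0\) and \(|v|\le1\), the same comparison shows that the two parameter vectors are at distance at least \(|\theta-\theta_0|/C\). On compact parameter sets of a regular minimal exponential family, KL divergence is comparable to squared distance. Hence \(\Delta\ge|\theta-\theta_0|^2/C\) and \(r\le C|\theta-\theta_0|^2\) near \(\theta_0\). This proves the first bound in \eqref{eq:eff}.

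Next, \(\uepi\ge s^2/(1+\nu)=2c_0/[\xi(1+\nu)]\). By \eqref{eq:coercive} and \eqref{eq:scale},
\[
r\le\alpha_0\log(e+\uepi)+C(1+\Delta).
\]
If \(r>1\), then \(\Delta\ge1/C\), and the second bound in \eqref{eq:eff} follows. If \(r\le1\), it follows from the first.

Finally, \eqref{eq:llr} is at most \(C(1+r)+a\log(1+X^2)\), because \(\Delta\le r\). The left side of \eqref{eq:renyi} is therefore at most \(C(1+r)\), which suffices away from \(\theta_0\). Near \(\theta_0\) the left side is smooth, since the integrand has uniformly integrable polynomial tails and its parameter derivatives add only logarithmic factors. It is nonnegative and vanishes at \(\theta_0\), so it is \(O(|\theta-\theta_0|^2)=O(r)\).
\end{proof}

The lemma and \eqref{eq:Delta} give the properties of \(\Delta_*\) and \(\mathcal M\) stated after \eqref{eq:star}. If \(r\to\infty\) along a sequence of states while \(\Delta\) stays bounded, then \(\xi\to0\) by \eqref{eq:scale}. Compactness and continuity thus give, for any sequence of states with \(r\to\infty\),
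\begin{equation}
\liminf\Delta\ge\Delta_*,\qquad\text{and}\qquad
\Delta\to\Delta_*\ \text{ implies }\ \xi+\operatorname{dist}((m,\alpha,\nu),\mathcal M)\to0 .
\label{eq:limit}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:shape}}

At \(\xi=0\), the function \(\Delta-\kappa_0\) is affine in \(\nu_0\), with slope \(\frac12[(1+1/\nu)(1+m^2)-1]\). Its minimum over shapes is therefore concave in \(\nu_0\), and is differentiable outside a countable set. At a point of differentiability, all minimizers have the same slope. They also satisfy \(\partial_\nu\Delta=0\), which reads
\[
\nu+2a=\nu_0(1+1/\nu)(1+m^2).
\]
The common slope thus determines \(\nu\), and then \(m^2\).

Now let \(\nu_0\ge2a\). Write \(X=N/\sqrt{G}\), with \(N\) standard normal and \(G\) an independent gamma variable of shape and rate \(\alpha\). The Poisson-mixture form of the noncentral chi-square law gives, for \(P\sim\operatorname{Poisson}(b^2/2)\),
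\[
\E\log(b+N)^2-\E\log N^2=\E\bigl[\psi(\tfrac12+P)-\psi(\tfrac12)\bigr]\le2\E P=b^2 .
\]
Taking \(b=m\sqrt G\) and averaging gives \(\Psi(0,m,\alpha)-\Psi(0,0,\alpha)\le m^2\). Since \(\frac{\nu_0}2(1+1/\nu)>a\), every minimizer has \(m=0\). Insert
\begin{align*}
\Psi(0,0,\alpha)&=\E\log N^2+\log\alpha-\psi(\alpha),\\
h(\alpha)&=(\alpha+\tfrac12)\bigl[\psi(\alpha+\tfrac12)-\psi(\alpha)\bigr]
+\log\frac{\sqrt{2\pi\alpha}\,\Gamma(\alpha)}{\Gamma(\alpha+\frac12)}
\end{align*}
into \eqref{eq:Delta}. Up to a constant,
\[
\Delta(0,0,\alpha,\nu)=(\alpha+\tfrac12)\psi(\alpha+\tfrac12)-\alpha-\log\Gamma(\alpha+\tfrac12)+V(\nu).
\]
The derivative in \(\alpha\) is \((\alpha+\frac12)\psi'(\alpha+\frac12)-1>0\), so \(\alpha=1\). The equation \(V'(\nu)=0\) is \eqref{eq:M0}, so \(\nu=1/M_0\). \qed

\section{Masking and the Lower Bound on Waste}
\label{app:mask}

For a function \(\varphi\) of the state, write \(\av\varphi=\E\sum_k\varphi(\theta_k(Y))\). Thus \(\av r=R\) and \(\av\Delta=W\). We use the Donsker--Varadhan formula
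\[
\KL(Q\|P)=\sup_\varphi\bigl[\E_Q\varphi-\log\E_Pe^\varphi\bigr],
\]
in which bounded \(\varphi\) suffice.

\begin{lemma}[Masking]
\label{lem:mask}
Let \(N=\av{\one\{\uepi>\tau\}}\) and \(b=\av{r_z\one\{\uepi\le\tau\}}\). Then
\[
I(Y;\Zlo)\le b,\qquad I(Y;\Zhi)\ge I-b-2\sqrt{Nb}.
\]
\end{lemma}

\begin{proof}
Each of the three mutual informations equals the average divergence of the conditional law from \(\tK\), minus the divergence of the marginal law from \(\tK\). This proves the first claim and reduces the second to
\begin{equation}
\KL(P_{\Zhi}\|\tK)\le\KL(P_Z\|\tK)+2\sqrt{Nb}.
\label{eq:maskKL}
\end{equation}
We first prove the case of reverse hypercontractivity \citep{mossel2013} that is needed. Fix \(\kappa>0\) and \(p=\kappa/(1+\kappa)\). For \(x>0\) and \(v=p+(1-p)x\),
\begin{equation}
v^{-\kappa}\le1-\kappa\log x+\kappa p(x-1).
\label{eq:pointwise}
\end{equation}
Indeed, the right side minus the left vanishes at \(x=1\), and its derivative is \(\kappa[p+(1-p)v^{-1/(1-p)}-1/x]\). For \(x\ge1\), the weighted AM--GM inequality bounds the bracket below by \(1/v-1/x\ge0\). For \(x\le1\), it gives \(v\ge x^{1-p}\), so the bracket is at most \(p(1-1/x)\le0\).

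Let \(f\) be bounded above and away from zero on \(\R\), and put \(\mathsf Mf=(1-p)f+p\E_{t_0}f\). If \(\E_{t_0}f=1\), then \eqref{eq:pointwise} gives \(\log\E_{t_0}(\mathsf Mf)^{-\kappa}\le-\kappa\E_{t_0}\log f\). The Donsker--Varadhan formula yields
\begin{equation}
\E_{t_\theta}\log\mathsf Mf\ge\E_{t_0}\log f-r_z(\theta)/\kappa .
\label{eq:onestep}
\end{equation}
By homogeneity, this holds without normalizing \(f\).

Now let \(f\) be bounded above and away from zero on \(\R^K\), with \(\E_{\tK}f=1\). Let \(\mathsf M_k\) act on coordinate \(k\). These operators commute, and \(\tilde f=\mathsf M_1\cdots\mathsf M_Kf\) also has mean one. Condition on \(Y=y\) and remove the operators one at a time. For a kept coordinate use \(\mathsf M_kf\ge(1-p)f\ge e^{-\kappa}f\). For a redrawn coordinate use \eqref{eq:onestep}, with the other coordinates fixed. Averaging over \(Y\) gives
\[
\KL(P_Z\|\tK)\ge\E\log\tilde f(Z)\ge\E\log f(\Zhi)-\kappa N-b/\kappa .
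\]
Taking the supremum over \(f\) and optimizing \(\kappa\) proves \eqref{eq:maskKL}.
\end{proof}

The next lemma shows that very expensive states cannot carry much of the KL without making the aggregate latent law differ from the prior.

\begin{lemma}
\label{lem:tail}
For every real \(x\), we have \(\av{(r-x)_+}\le C(R-I+Ke^{-x})\).
\end{lemma}

\begin{proof}
Let \(\varphi(z)=\alpha_0\log(1+z^2/(2c_0))\). The Student tail gives \(\Prob_{t_0}(\varphi>x)\le Ce^{-x}\) for all \(x\). Hence
\[
\E_{t_0}e^{(\varphi-x)_+/2}=1+\int_0^\infty\tfrac12e^{v/2}\,\Prob_{t_0}(\varphi>x+v)\,dv\le1+Ce^{-x}.
\]
Apply the Donsker--Varadhan formula to \(\frac12\sum_k(\varphi(z_k)-x)_+\), and then Jensen's inequality. This gives
\[
\av{(\E_{t_\theta}\varphi-x)_+}\le2\KL(P_Z\|\tK)+CKe^{-x}.
\]
By \eqref{eq:Psi} and \eqref{eq:scale}, \(\E_{t_\theta}\varphi=\alpha_0\log(1/\xi)+\alpha_0\Psi\ge r-C-C\Delta\). Replace \(x\) by \(x-C\) and use \eqref{eq:waste}.
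\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

States with \(\uepi>\tau\) avoid a neighborhood of \(\theta_0\), so their hidden cost is at least \(1/C_\tau\). Together with \eqref{eq:eff}, this gives
\begin{equation}
N\le C_\tau W,\qquad b\le C\log(e+\tau)\,\av{\Delta\one\{\uepi\le\tau\}}.
\label{eq:Nb}
\end{equation}
Lemma~\ref{lem:mask} now proves \eqref{eq:inversion}. For \(x\ge1\), Lemma~\ref{lem:tail} and \eqref{eq:eff} give
\[
R\le x\av{\min\{r,1\}}+\av{(r-x)_+}\le Cx(R-I)+C_1Ke^{-x}.
\]
The choice \(x=\log(e+2C_1K/R)\) proves \eqref{eq:lower}. \qed

\section{Recoding a Given Model}
\label{app:code}

We compare a model with a competitor that reproduces its reconstructions at lower cost. The competitor represents the old latent vector by an integer and transmits that integer through the bottleneck.

Let \(P'\) be a law on \(\R^K\) with positive density, and put \(\phi_y=dP_{Z\mid y}/dP'\). Draw \(\bar Z_1,\bar Z_2,\dots\) independently from \(P'\), and let \(\tau_1<\tau_2<\cdots\) be the arrival times of an independent unit-rate Poisson process. All of these are independent of \(Y\). Let \(J\) minimize \(\tau_j/\phi_Y(\bar Z_j)\). The Poisson functional representation (\citep{li2018}; \citep[Lemma~3]{li2021} with \(j=1\)) states that
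\begin{equation}
(Y,\bar Z_J)\overset{d}{=}(Y,Z),\qquad
\E[J\mid Y,\bar Z_J]\le1+\phi_Y(\bar Z_J).
\label{eq:pfr}
\end{equation}

\begin{lemma}[Transmission]
\label{lem:send}
Let \(n\) be a positive integer, and let \(\mathcal E\subset\{J\le n\}\) be an event determined by \(Y\) and \(J\). Let \(\Theta_1,\dots,\Theta_n\) be random \(K\)-tuples of states, independent of each other and of everything above. Write \(t_{\Theta_j}\) for the product latent density, \(Q_j=\E t_{\Theta_j}\), and \(\bar r_j=\E\sum_kr(\Theta_{j,k})\). For \(Z'\sim t_{\Theta_j}\), put
\[
e_j=\Prob\Bigl\{\log\frac{t_{\Theta_j}}{Q_j}(Z')\le\log j+\log(1+\log n)+2\log L\Bigr\}.
\]
Then some model of width \(K\) has objective at most
\[
\Lrec+\E[\bar r_J\one_{\mathcal E}]+2+L\,\Prob(\mathcal E^c)+L\max_je_j .
\]
\end{lemma}

\begin{proof}
Condition on the sequences \((\bar Z_j)\) and \((\tau_j)\). The new encoder outputs \(\Theta_J\) on \(\mathcal E\), and the prior in every coordinate otherwise. Let \(Z'\) be the resulting latent vector. Let \(\bar Q\) be its density, averaged over the input and the codewords. The weights \(\omega_j=1/[j(1+\log n)]\), \(j\le n\), sum to at most one. Accept \(j\) if
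\[
\omega_jt_{\Theta_j}(Z')>L\bar Q(Z').
\]
The new decoder outputs \(g(\bar Z_j)\) for the least accepted \(j\), and \(g(\bar Z_1)\) if there is none.

On the event that \(j\) is not sent, \(Z'\) is independent of \(\Theta_j\) and has sub-probability density at most \(\bar Q\). Hence \(j\) is wrongly accepted with probability at most \(\omega_j/L\). Given that \(j\) is sent, Markov's inequality gives \(\Prob\{\bar Q(Z')>LQ_j(Z')\}\le1/L\). Thus \(j\) is rejected with probability at most \(1/L+e_j\).

The loss equals \(\ell(Y,g(\bar Z_J))\) unless one of these errors or \(\mathcal E^c\) occurs, and it never exceeds \(L\). By \eqref{eq:pfr}, the stated bound holds on average over the two sequences and the codewords. It therefore holds for some realization of them, which is a deterministic model.
\end{proof}

\begin{proposition}[Sparse recoding]
\label{prop:code}
For \(\eta\in(0,1)\) there is \(C_\eta\) with the following property. Given any model and any \(x\) with \(C_\eta\le x\le\log(K/H)-C_\eta\), some model of the same width has objective at most
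\begin{equation}
\Lrec+I+(\Delta_*+3\eta)\frac Ix+x+C_\eta\log(LH).
\label{eq:recode}
\end{equation}
Its encoder uses the prior and one other state, which has \(c/(\alpha-1)\le C_\eta e^{x/\alpha_0}\) and occurs at most \(2H\) times per input. At least \(K/2\) coordinates are always at the prior and are ignored by the decoder.
\end{proposition}

\begin{proof}
\emph{The index.} Take \(P'=\frac12(P_Z+\tK)\) and write \(\phi=\phi_Y(Z)\). Then \(\E\log\phi\le I+\log2\) and \(\E[1/\phi]=1\). By \eqref{eq:pfr} and Jensen's inequality,
\begin{equation}
\E\log J\le\E\log\phi+\E\log(1+1/\phi)\le I+2\log2 .
\label{eq:logJ}
\end{equation}
Since \(\phi\le2\prod_k(t_{\theta_k(Y)}/t_0)(Z_k)\), the bound \eqref{eq:renyi} similarly gives \(\E J^{1/(2a)}\le1+2e^{CR_{\max}}\). Choose \(n=\lfloor e^{C_2H}\rfloor\) with \(C_2\) large, and let \(\mathcal E=\{J\le n\}\). Markov's inequality gives \(\Prob(\mathcal E^c)\le1/L\).

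\emph{The active state.} Fix a shape with \(\alpha>1\) and \(\Delta(0,m,\alpha,\nu)<\Delta_*+\eta\). For \(\xi\le1\), the function \(r_z\) is continuous in \(\xi\) and equals \(\alpha_0\log(1/\xi)+O_\eta(1)\). For large \(x\) there is therefore a state \(\theta_x\) of this shape with
\[
r_z(\theta_x)=x,\qquad r(\theta_x)\le x+\Delta_*+\eta,\qquad s^2=O_\eta(e^{x/\alpha_0}).
\]
Put \(w=t_{\theta_x}/t_0\). Under \(t_{\theta_x}\), the variable \(\log w-x\) has mean zero. By \eqref{eq:llr}, its absolute value is \(O_\eta\bigl(1+\log(1+|X|)+\bigl|\log|m+X|\bigr|\bigr)\). It thus has an exponential moment bounded uniformly in \(x\). By Taylor expansion, some \(\zeta=\zeta(\eta)\in(0,1)\) satisfies
\begin{equation}
\E_{t_{\theta_x}}(e^x/w)^\zeta\le1+\zeta\eta/2 .
\label{eq:mgf}
\end{equation}

\emph{The codewords.} Form \(\lfloor2H\rfloor\) disjoint blocks of \(B=\lfloor K/(4H)\rfloor\) coordinates. Put
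\[
D=\log(1+\log n)+(2+1/\zeta)\log L,\qquad
b_j=\Bigl\lceil\frac{\log j+D}{x-\eta}\Bigr\rceil .
\]
For large \(C_\eta\), the conditions on \(x\) ensure that \(b_j\le2H\) for all \(j\le n\) and that \((e^x/B)^\zeta\le\zeta\eta/2\). In each of the first \(b_j\) blocks, the codeword \(\Theta_j\) places \(\theta_x\) at an independent uniform position. All its other entries are \(\theta_0\).

The variable \(\log(t_{\Theta_j}/Q_j)(Z')\) is then a sum of \(b_j\) independent copies of
\[
\iota=\log w(Z_1)-\log\Bigl(\frac1B\sum_{l=1}^Bw(Z_l)\Bigr),
\qquad Z_1\sim t_{\theta_x},\quad Z_2,\dots,Z_B\sim t_0 .
\]
Use Jensen's inequality given \(Z_1\), the identity \(\E_{t_0}w=1\), and \((1+v)^\zeta\le1+v^\zeta\). This gives
\[
\E e^{-\zeta(\iota-x)}
\le\E\Bigl[\Bigl(\frac{e^x}{w(Z_1)}\Bigr)^\zeta\Bigl(1+\frac{w(Z_1)}B\Bigr)^\zeta\Bigr]
\le1+\frac{\zeta\eta}2+\Bigl(\frac{e^x}B\Bigr)^\zeta\le e^{\zeta\eta}.
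\]
By Chernoff's bound, the sum is at most \(b_j(x-\eta)-\zeta^{-1}\log L\) with probability at most \(1/L\). Hence \(e_j\le1/L\). Finally, for large \(x\),
\[
\bar r_j=b_j\,r(\theta_x)\le\Bigl(1+\frac{\Delta_*+3\eta}x\Bigr)\log j+x+O_\eta(\log(LH)).
\]
Lemma~\ref{lem:send} and \eqref{eq:logJ} give \eqref{eq:recode}. The coordinates outside the blocks cancel from the acceptance test.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

For an \(\varepsilon\)-optimal model, \eqref{eq:recode} is at least \(\Lrec+R-\varepsilon\). Since \(I\le R\),
\begin{equation}
R-I\le\varepsilon+(\Delta_*+3\eta)R/x+x+C_\eta\log(LH).
\label{eq:upper}
\end{equation}
Take \(\eta=\frac12\) and \(x=\min\{\frac12\log(K/H),\,\sqrt R+C_\eta\}\). This choice is admissible when \(\log(K/H)\ge2C_\eta\), and it gives the stated bound. Under the hypotheses of the last assertion, \(R\to\infty\) and so \(R-I=o(R)\). That assertion now follows from \eqref{eq:inversion} and \(I(Y;\Zhi)\le R\). \qed

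\section{Proofs for the Wide Regime}
\label{app:wide}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bound.} By \eqref{eq:wide}, eventually \(R\le H\le2R_{\max}\). Hence \(\log(K/H)=(1-o(1))\Lambda\). Also \(S\to\infty\) and \(\log H=\log S+o(\Lambda)=o(S)\). Use \eqref{eq:upper} with \(x=(1-\eta)\Lambda\), and then let \(\eta\downarrow0\). This gives
\begin{equation}
R-I\le(\Delta_*+o(1))S .
\label{eq:upperS}
\end{equation}

\emph{Counting expensive states.} From now on let \(x=\Lambda+\sqrt\Lambda\) and \(v(\theta)=\min\{r(\theta)/x,1\}\). Since \(Ke^{-x}=Re^{-\sqrt\Lambda}=o(S)\), Lemma~\ref{lem:tail} gives \(\av{(r-x)_+}=O(S)\). Consequently,
\begin{equation}
\av v=\frac{R-O(S)}x=(1+o(1))S .
\label{eq:count}
\end{equation}
Fix \(\eta\in(0,1)\), and partition the states into
\begin{align*}
\mathcal A&=\bigl\{|r/\Lambda-1|\le\eta,\ \ \xi+\operatorname{dist}((m,\alpha,\nu),\mathcal M)\le\eta\bigr\},\\
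\mathcal H&=\{r>(1+\eta)\Lambda\},
\end{align*}
and the remainder \(\mathcal B\). Eventually \(r\le C_\eta(r-x)\) on \(\mathcal H\), so
\begin{equation}
\av{r\one_{\mathcal H}}=O_\eta(S),\qquad\av{\one_{\mathcal H}}=o(S).
\label{eq:huge}
\end{equation}

\emph{States in \(\mathcal B\) are inefficient.} We claim that, for some \(\delta>0\), eventually \((1-\delta)\Delta\ge\Delta_*v\) on \(\mathcal B\). Otherwise there are, along a subsequence, states in \(\mathcal B\) with \((1-o(1))\Delta<\Delta_*v\). These states have \(r>0\), and \eqref{eq:eff} gives \(\min\{r,1\}\le Cr/x\). This forces \(r\to\infty\). Since \(v\le1\), the first part of \eqref{eq:limit} then gives \(\Delta\to\Delta_*\) and \(v\to1\). By the second part, and because \(vx\le r\le(1+\eta)\Lambda\), the states eventually lie in \(\mathcal A\). This is a contradiction.

On \(\mathcal A\cup\mathcal H\) we have \(r\ge(1-\eta)\Lambda\). By \eqref{eq:limit}, \(\Delta\ge\Delta_*-o(1)\) uniformly there. Therefore
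\[
R-I\ge\av\Delta\ge\delta\av{\Delta\one_{\mathcal B}}+(\Delta_*-o(1))\av v .
\]
Comparison with \eqref{eq:upperS} and \eqref{eq:count} proves \eqref{eq:price}. It also shows that \(\av{\Delta\one_{\mathcal B}}=o(S)\).

\emph{The active sets.} On \(\mathcal B\) we have \(r\le2\Lambda\min\{r,1\}\). Thus \eqref{eq:eff} and \eqref{eq:huge} give the first two estimates in
\begin{equation}
\av{\min\{r,1\}\one_{\mathcal A^c}}=o(S),\qquad
\av{r\one_{\mathcal A^c}}=o(R),\qquad
\av{\Delta\one_{\mathcal A^c}}=o(S).
\label{eq:off}
\end{equation}
For the third, \(v\le\min\{r,1\}\) and \eqref{eq:count} give \(\av{v\one_{\mathcal A}}=(1+o(1))S\). Hence \(\av{\Delta\one_{\mathcal A}}\ge(\Delta_*-o(1))S\), and we subtract this from \eqref{eq:upperS}.

The estimates \eqref{eq:off} hold for each fixed \(\eta\), so they also hold when \(\eta\to0\) sufficiently slowly. For such a choice, let \(A(y)=\{k:\theta_k(y)\in\mathcal A\}\). Then
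\[
\E\bigl|\Lambda|A(Y)|-R(Y)\bigr|\le\frac\eta{1-\eta}R+\av{r\one_{\mathcal A^c}}=o(R),
\]
which with \eqref{eq:off} proves (a).

On \(\mathcal A\), both \(\Delta\) and \(\nu\) are eventually bounded. Part (b) therefore follows from \eqref{eq:scale} and \(\uepi\ge s^2/(1+\nu)\).

By (b), eventually \(\mathcal A\subset\{\uepi>\tau\}\). Every state with \(\uepi>\tau\) has \(\Delta\ge1/C_\tau\), so \eqref{eq:off} shows that the expected number of such coordinates outside \(A(Y)\) is \(o(S)\). In \eqref{eq:Nb} we now have \(N=O(S)\) and \(b=o(S)\). Lemma~\ref{lem:mask} completes the proof of (c). \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

Lemma~\ref{lem:send} uses no special property of the latent densities of the codewords. Repeat the proof of Proposition~\ref{prop:code} with the same index \(J\). In the codewords, replace the prior by \(\Normal(0,1)\). Replace \(\theta_x\) by \(\Normal(0,s^2)\), where \(s<1\) is chosen so that its divergence from \(\Normal(0,1)\) is \(x\).

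This state costs exactly \(x\). Under it, \(\log w-x=-\frac12(1-s^2)(N^2-1)\) with \(N\) standard normal, so \eqref{eq:mgf} holds. We obtain \eqref{eq:recode} with \(\Delta_*\) replaced by zero. Take \(x=\Lambda/2\), so that \(s\to0\), and let \(\eta\to0\) slowly. The objective is at most \(\Lrec+I+o(S)\), and \eqref{eq:price} finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rank}}

Take the model of Proposition~\ref{prop:code} with \(x=(1-\eta)\Lambda\) and \(\eta<\frac12\). By \eqref{eq:price}, it is \((C\eta+o(1))S\)-optimal. Replace its active state by the canonical state with the same marginal. This does not increase the objective. The new state has \(1/\nu\le M_0\) and \(\uepi\le C_\eta e^{x/\alpha_0}\). Put \(\chi=1\) for the first score and \(\chi=e^{x/\alpha_0}\) for the second. Since \(R\le H\), the sum of the coordinate scores differs from its target by at most \(C_\eta H\chi\).

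Give each of the ignored coordinates the canonical state with quotient coordinates \((0,\alpha_0,c_0+\delta(y))\). By Remark~\ref{rem:section}, both \(1/\nu_\can\) and \(\uepi=c/[(\alpha-1)(1+\nu_\can)]\) have positive derivative in \(c\) at the prior. Since \(H\chi/K\to0\), the inverse function theorem gives a measurable \(\delta(y)\) that meets the target exactly, with \(|\delta(y)|\le C_\eta H\chi/K\).

Reconstruction is unchanged. In both cases \(\chi^2\le e^{(1-\eta)\Lambda}\), using \(\alpha_0\ge2\) in the second. The added KL is therefore at most
\[
C_\eta H^2\chi^2/K\le Re^{-\eta\Lambda+o(\Lambda)}=o(S).
\]
Let \(\eta\to0\) slowly. \qed

\section{Proof for Proportional Width}
\label{app:prop}

\subsection{The scalar problem}

The function \(\mathcal C\) is concave and nondecreasing, and \(0\le\mathcal C(\rho)\le\rho\). It is unbounded, as one sees from states with widely separated locations. It is therefore a strictly increasing \(1\)-Lipschitz bijection of \([0,\infty)\), with a continuous inverse.

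Suppose that \(\pi\) and \(\pi'\) have cost at most \(\rho\), and that their values of \(\mathcal I\) fall short of \(\mathcal C(\rho)\) by \(\delta\) and \(\delta'\). With \(\bar p=(p_\pi+p_{\pi'})/2\),
\[
\mathcal C(\rho)\ge\mathcal I\Bigl(\frac{\pi+\pi'}2\Bigr)
=\frac{\mathcal I(\pi)+\mathcal I(\pi')+\KL(p_\pi\|\bar p)+\KL(p_{\pi'}\|\bar p)}2 .
\]
Pinsker's inequality gives \(\|p_\pi-p_{\pi'}\|_1^2\le4(\delta+\delta')\). The output densities of all maximizing sequences thus have a common limit \(p^*_\rho\) in \(L^1\), and
\begin{equation}
\|p_\pi-p^*_\rho\|_1^2\le4[\mathcal C(\rho)-\mathcal I(\pi)].
\label{eq:stable}
\end{equation}
This also shows that \(p^*_\rho\) is continuous in \(\rho\). By \eqref{eq:stable}, it suffices to prove the first claim of Theorem~\ref{thm:prop}.

\subsection{A finite family of reference laws}

Assume \(R_{\max}\le\bar\rho K\), and fix \(\eta\in(0,\frac14)\). Let \(p_\infty\) be the density proportional to \((e+|z|)^{-1}\log^{-2}(e+|z|)\). By Lemma~\ref{lem:scalar}, each of \(1/s\), \(|m|\), and \(\log s\) is at most \(C(1+r)\). For \(z=s(m+X)\) it follows that
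\[
\log\frac{t_\theta}{p_\infty}(z)\le\log\Bigl(\frac es+|m+X|\Bigr)+2\log\log(e+|z|)+C
\le C\log(2+r)+C\log(2+|X|).
\]
Hence
\begin{equation}
\E_{t_\theta}\bigl[\log(t_\theta/p_\infty)\bigr]_+^2\le C(1+r).
\label{eq:second}
\end{equation}
We also have \(\E_{t_\theta}\log(e+|z|)\le C(1+r)\) and \(\|t_\theta'\|_1\le2/s\le C(1+r)\). The densities \(p_\pi\) with \(\int r\,d\pi\le\bar\rho\) are therefore tight and of uniformly bounded variation. By the Kolmogorov--Riesz theorem, for each \(\delta>0\) they admit a finite \(\delta\)-net \(p_1,\dots,p_{n_0}\) in \(L^1\). Put \(\tilde p_l=(1-\eta)p_l+\eta p_\infty\).

Suppose that \(\|p_\pi-p_l\|_1\le\delta\). The set \(O=\{p_l<(1-\eta)p_\pi\}\) has \(p_\pi\)-probability at most \(\delta/\eta\). Outside \(O\), we have \(\log(p_\pi/\tilde p_l)\le-2\log(1-\eta)\le8\eta/3\). On \(O\), convexity, the Cauchy--Schwarz inequality, and \eqref{eq:second} give
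\[
\int_Op_\pi\log\frac{p_\pi}{\tilde p_l}
\le\int\!\!\int_Ot_\theta\log\frac{t_\theta}{\eta p_\infty}\,dz\,d\pi
\le C_{\eta,\bar\rho}\sqrt\delta .
\]
Fix \(\delta\) so small that \(\KL(p_\pi\|\tilde p_l)\le3\eta\). For almost every \(y\) there is then an \(l\) with
\begin{equation}
\frac1K\sum_k\KL(t_{\theta_k(y)}\|\tilde p_l)
=\mathcal I(\pi_y)+\KL(p_{\pi_y}\|\tilde p_l)\le\mathcal I(\pi_y)+3\eta .
\label{eq:mean}
\end{equation}

\subsection{The competitor}

Use \eqref{eq:pfr} with \(P'=n_0^{-1}\sum_l\tilde p_l^{\otimes K}\). For \(l\) as in \eqref{eq:mean},
\[
\log\phi_y(Z)\le\log n_0+\sum_k\log\frac{t_{\theta_k(y)}}{\tilde p_l}(Z_k).
\]
Given \(Y=y\), the summands are independent, and their variances sum to at most \(C_{\eta,\bar\rho}K\). Indeed, \eqref{eq:second} controls their positive parts, and \(\Prob_{t_\theta}\{\log(t_\theta/\tilde p_l)<-v\}\le e^{-v}\) controls their negative parts. Chebyshev's inequality, followed by Markov's inequality in \eqref{eq:pfr}, shows that
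\[
\mathcal E=\{\log J\le K(\mathcal I(\pi_Y)+4\eta)\}
\]
has probability tending to one. On this event, \(J\le n:=\lfloor e^{K(\bar\rho+1)}\rfloor\).

For each integer \(i\ge1\), choose a law \(\pi^{(i)}\) with \(\mathcal I(\pi^{(i)})\ge(i+1)\eta\) and cost at most \(\mathcal C^{-1}((i+2)\eta)\). If \((i-1)\eta\le K^{-1}\log j<i\eta\), draw the entries of \(\Theta_j\) independently from \(\pi^{(i)}\). Then \(\log(t_{\Theta_j}/Q_j)(Z')\) is a sum of \(K\) independent, identically distributed, integrable terms with mean \(\mathcal I(\pi^{(i)})\). Only a bounded number of values of \(i\) occur, so the weak law of large numbers gives \(\max_je_j\to0\).

Since \(L=O(K)\), Lemma~\ref{lem:send} and \(o(K)\)-optimality imply
\[
R/K\le\E\,\mathcal C^{-1}\bigl(\mathcal I(\pi_Y)+7\eta\bigr)+o(1).
\]
Let \(\eta\downarrow0\) and use the uniform continuity of \(\mathcal C^{-1}\) on bounded intervals. The nonnegative variable \(R(Y)/K-\mathcal C^{-1}(\mathcal I(\pi_Y))\) then has mean tending to zero. Because \(\mathcal C\) is \(1\)-Lipschitz, this proves Theorem~\ref{thm:prop}. \qed

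\end{document}
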